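\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\conv}{conv}
\setlist[enumerate]{label=\alph*)}

\title{The Ergodic Approach to Robust Optimization\\ with Only $d$ Constraints in Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ergodic approach to robust optimization accumulates the constraints met along an orbit of an ergodic measure preserving transformation. We ask whether it remains consistent if, after each step, one forgets every constraint that is not needed to determine the current solution. For a convex problem in $\R^d$ this leaves at most $d$ constraints.

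The answer is yes, for every ergodic transformation, when the convex problem is linear, semialgebraic or, more generally, o-minimal in the decision variable. No strict convexity, Haar condition, mixing, or continuity in the uncertain parameter is required, but mere equidistribution of the scenarios would not suffice. For general convex problems the answer is no, for every ergodic transformation of a nonatomic space. We find the exact remedy: a Tikhonov term $\lambda_n\|x\|^2$ with $\lambda_n\searrow0$ makes the method consistent for all convex problems if and only if $\sum_n\lambda_n=\infty$.

\medskip\noindent
\textbf{Keywords} Robust optimization $\cdot$ scenario approach $\cdot$ exchange method $\cdot$ ergodic theorems $\cdot$ o-minimal structures.

\noindent\textbf{MSC} 90C34 $\cdot$ 90C15 $\cdot$ 37A30 $\cdot$ 41A50
\end{abstract}

\section{Introduction}

A robust optimization problem asks for the cheapest decision that is admissible in almost every scenario:
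\begin{equation}\label{R}\tag{$\mathcal R$}
\min g(x)\quad\text{s.t. } x\in M(\xi)\text{ for $\PP$-almost all }\xi\in\Xi .
\end{equation}
The scenario approach replaces these constraints by those of an independent sample \cite{CC,Ramponi}. P\'erez-Aros \cite{PA} proposed to generate the scenarios with an ergodic measure preserving transformation $T$, and to solve
\begin{equation}\label{full}
\min g_n(x)\quad\text{s.t. } x\in M(T^k\xi),\ k=1,\dots,n,
\end{equation}
where $g_n\to g$. He proved that these problems epi-converge to \eqref{R} for almost every $\xi$.

Problem \eqref{full} grows without bound, although in the convex case at most $d$ of its constraints determine its solution in $\R^d$. The aim of this work is to decide whether the others can be thrown away for good. Thus we carry a set $J_{n-1}$ of retained indices, solve
\begin{equation}\label{exch}
\min g_n(x)\quad\text{s.t. } x\in M(T^k\xi),\ k\in J_{n-1}\cup\{n\},
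\end{equation}
and retain a minimal subset $J_n$ that gives the same solution. We call this the \emph{ergodic exchange method}. Its feasible sets are not nested, and the argument of \cite{PA} no longer applies. For $g_n=g$ the optimal values still increase, but they may do so by summable amounts and stall below the value of \eqref{R}.

This difficulty is classical for exchange and cutting-plane methods (see, e.g., \cite{HK}). The convergence theorems known to us assume uniform or strict convexity \cite{Topkis,ZWL} or, for the Remez algorithm, the Haar condition \cite{Cheney}; see \cite{dDL} for a practical case in which that condition fails. Otherwise the rule is modified, by dropping constraints only after sufficient progress \cite{EZ} or by correcting nearly degenerate steps \cite{PK}. In all these methods the entering constraint is found by a search. With independent draws from a \emph{finite} list of linear constraints, \eqref{exch} is the pivoting process of \cite{Gartner,Milatz}, where termination is automatic and the issue is its speed. We know of no study of the method along an ergodic orbit.

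Our main result, Theorem \ref{tame}, shows that stationarity can replace these assumptions and safeguards. If the problem is convex and tame in the decision variable (linear, second-order cone and semidefinite programs are examples), then almost surely only $o(n)$ of the first $n$ steps change the solution, and the optimal values converge to that of \eqref{R}. The key point is that a stationary sequence has no increasing subsequence of positive density. We apply this fact to the recently acquired constraints, treat the old ones as parameters, and argue by induction on the number of constraints allowed to change. Tameness provides the uniformity in the parameters. Such a use of the dynamics cannot be avoided: there is a linear program in the plane for which the method fails along an equidistributed sequence of scenarios.

Tameness cannot be omitted either. Theorem \ref{threshold} shows that, for \emph{any} ergodic transformation of a nonatomic space, the choice $g_n=g+\lambda_n\|\cdot\|^2$ is consistent for all convex problems exactly when $\sum\lambda_n=\infty$. So the perturbation of the objective, which is optional in \cite{PA}, becomes necessary once constraints are forgotten.

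Section \ref{prelim} contains notation and four lemmas, and Section \ref{main} the two theorems. Section \ref{appl} treats dependent samples and infinite programming, including a rate for circle rotations that holds for every starting point. Section \ref{examples} presents a Remez-type method without the Haar condition and the equidistributed counterexample. We close with some open questions.

\section{Notation and Preliminaries}\label{prelim}

Throughout, $(\Xi,\mathcal A,\PP)$ is a complete probability space and $T:\Xi\to\Xi$ is ergodic and measure preserving, but not necessarily invertible. The set $C\subseteq\R^d$ is compact, $g:C\to\R$ is continuous, and $M:\Xi\tto C$ is measurable with closed values. We write
\[
V(x):=\PP\{\xi:x\notin M(\xi)\},\qquad M_{as}:=\{x\in C:V(x)=0\},
\]
and assume $M_{as}\neq\emptyset$. The optimal value of \eqref{R} is $v^*$ and its set of minimizers is $X^*$. Using a countable dense subset of $M_{as}$, one sees that almost surely $M_{as}\subseteq M(T^k\xi)$ for all $k$. Problem \eqref{R} is \emph{convex} if $C$, $g$ and all $M(\xi)$ are convex.

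To break ties, we write $x\prec y$ if $(g(x),\|x\|,x_1,\dots,x_d)$ is lexicographically smaller than the corresponding vector for $y$; the norm is Euclidean. Every nonempty closed subset of $C$ has a $\prec$-least point. For convex data it is the minimizer of least norm.

\emph{Definable} means definable in a fixed o-minimal structure on the real field \cite{vdD}. The reader may take it to mean semialgebraic; other structures also allow exponentials and restricted analytic functions. We use the following facts.
\begin{enumerate}[label=(O\arabic*)]
\item A set described by a first-order formula in definable sets is definable. A definable set is a finite union of cells, and is Borel. A cell of dimension $k$ is definably homeomorphic to $(0,1)^k$. The boundary of a definable subset of $\R^k$ has dimension less than $k$. In a definable family the number of connected components is bounded \cite{vdD}.
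\item A Hausdorff limit of nonempty compact sets of dimension less than $k$, taken from one bounded definable family, is definable and has dimension less than $k$ \cite{vdDlim} (see also \cite{LS}).
\end{enumerate}
We call \eqref{R} \emph{tame} if $C$ and $g$ are definable and $M(\xi)=\mathcal M_{Z(\xi)}$, where $(\mathcal M_z)_{z\in\R^q}$ is a definable family of closed subsets of $C$ and $Z:\Xi\to\R^q$ is measurable. For instance, $M(\xi)=\{x\in C:A(\xi)x\le b(\xi)\}$ is allowed with arbitrary measurable $A$ and $b$.

The first lemma is a form of the smoothness of Borel measures proved by Hrushovski, Pillay and Simon \cite[Lemma 2.3 and Section 6]{HPS}. It is also close to the uniform ergodic theorem of Adams and Nobel \cite{AN}. We include a proof of the version we need.

\begin{lemma}\label{brackets}
Let $\mu$ be a finite Borel measure on $\R^p$, let $(A_\theta)$ be a definable family of subsets of $\R^p$, and let $\varepsilon>0$. There is a finite family $\mathcal U$ of Borel sets such that each $A_\theta$ is contained in some $U\in\mathcal U$ with $\mu(U\setminus A_\theta)\le\varepsilon$.
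\end{lemma}

\begin{proof}
For $k=0,\dots,p$ in turn, split off from the remaining measure its restriction to a countable union of $k$-dimensional cells of maximal mass. This writes $\mu$ as a countable sum of measures, each of which is carried by one cell and vanishes on all definable sets of smaller dimension. It suffices to treat one summand: we can then discard a tail of small mass and intersect the sets $U$ found for the finitely many other summands. The case of a point is trivial. So we may assume that $\mu$ and the sets $A_\theta$ live on $(0,1)^k$, $k\ge1$, and that $\mu$ vanishes on definable sets of dimension less than $k$.

There is $\delta>0$ such that the closed $\delta$-neighbourhood of every boundary $\partial A_\theta$ has mass at most $\varepsilon$. Otherwise some Hausdorff limit of these boundaries would have mass at least $\varepsilon$, contrary to (O2). Divide $[0,1]^k$ into closed cubes of diameter at most $\delta$, and let $U$ be the union of the cubes that meet $A_\theta$. Then $U\setminus A_\theta$ lies in the above neighbourhood, and only finitely many sets $U$ occur.
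\end{proof}

\begin{lemma}\label{LIS}
Let $Y:\Xi\to\R^p$ be measurable and let $\sigma(\theta,y)$ be a definable partial map with values in $C$. Denote by $I(\xi,n)$ the largest $l$ for which there are $\theta$ and $0\le k_1<\dots<k_l<n$ with
\[
\sigma(\theta,Y(T^{k_1}\xi))\prec\dots\prec\sigma(\theta,Y(T^{k_l}\xi)).
\]
Then $I(\xi,n)/n\to0$, $\PP$-a.s.
\end{lemma}

\begin{proof}
Fix $K\in\mathbb N$. Apply Lemma \ref{brackets} with $\varepsilon=1/K$ to the law $\mu$ of $Y$ and the family
\begin{equation}\label{intervals}
A_{\theta,a,b}:=\{y:a\preceq\sigma(\theta,y)\preceq b\}.
\end{equation}
Cut $\{0,\dots,n-1\}$ into $K$ intervals at the points $\lfloor jn/K\rfloor$. By Birkhoff's theorem, almost surely each interval contains $\mu(U)n/K+o(n)$ indices $k$ with $Y(T^k\xi)\in U$, for every $U\in\mathcal U$.

Take an increasing subsequence as in the statement. If it meets the $j$th interval, let $A_j$ be the set \eqref{intervals} in which $a$ and $b$ are its first and last values there. These sets are pairwise disjoint. Hence
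\[
l\le\sum_j\Big(\mu(A_j)+\frac1K\Big)\frac nK+o(n)\le\frac{2n}K+o(n),
\]
where the error term does not depend on $\theta$ or on the subsequence. Let $K\to\infty$.
\end{proof}

The next lemma says that a sequence which follows the constraints while moving slowly must approach $X^*$. For nonincreasing weights $p_k>0$ with $\sum p_k=\infty$, the \emph{$p$-means} of a sequence $(a_k)$ are $\sum_{k\le n}p_ka_k/\sum_{k\le n}p_k$.

\begin{lemma}\label{slow}
For almost every $\xi$ the following holds for all such weights. If $x_k\in M(T^k\xi)$, $\limsup g(x_k)\le v^*$, and the $p$-means of $\|x_{k+1}-x_k\|$ tend to $0$, then the $p$-means of $\dist(x_k,X^*)$ tend to $0$.
\end{lemma}

\begin{proof}
The function $\Phi(x):=\EE\dist(x,M(\cdot))$ is $1$-Lipschitz on $C$ and vanishes exactly on $M_{as}$. Put
\[
\eta_N(\xi):=\max_{x\in C}\Big|\Phi(x)-\frac1N\sum_{j=1}^N\dist(x,M(T^j\xi))\Big|.
\]
Birkhoff's theorem on finite nets of $C$ gives $\EE\eta_N\to0$. Since $x_{k+j}\in M(T^{k+j}\xi)$,
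\[
\Phi(x_k)\le\eta_N(T^k\xi)+\sum_{j=0}^{N-1}\|x_{k+j+1}-x_{k+j}\|.
\]
Almost surely the arithmetic means of $\eta_N(T^k\xi)$ tend to $\EE\eta_N$ for every $N$. By Abel summation, so do the $p$-means. Since $p$ is monotone, shifting a bounded sequence by $j$ places changes its weighted partial sums by $O(1)$, so the $p$-means of the last sum tend to $0$. Letting $N\to\infty$, we find that the $p$-means of $\Phi(x_k)$ tend to $0$. Finally, by compactness, for each $\varepsilon>0$ there is $\delta>0$ such that $\Phi(x)\le\delta$ and $g(x)\le v^*+\delta$ imply $\dist(x,X^*)\le\varepsilon$.
\end{proof}

The last lemma, a variant of the Kakutani--Rokhlin tower construction, is needed only for the negative result. Let $\tau_A(\xi):=\min\{j\ge0:T^j\xi\in A\}$, and put $N_k:=8^k$ for $k\ge0$.

\begin{lemma}\label{markers}
Let $\PP$ be nonatomic. There are measurable sets $\Xi=E^i_0\supseteq E^i_1\supseteq\cdots$ $(i=1,2)$, a measurable set $H$ and a measurable sign $e:\Xi\to\{\pm1\}$ such that $H\cap\{e=1\}$ and $H\cap\{e=-1\}$ have positive measure and, along almost every orbit,
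\begin{enumerate}
\item any $3N_k$ consecutive times contain a visit to $E^i_k$;
\item for $k\ge1$, a visit to $E^1_k$ and a visit to $E^2_k$ are more than $N_{k-1}$ steps apart;
\item a point of $H$ lies outside $E^1_1\cup E^2_1$ and has the same sign as its successor.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=N_k$, $k\ge1$. Choose $A$ with $0<\PP(A)<1/N$. Then $\tau_A$ is a.s.\ finite and $\PP(\tau_A\ge N)>0$, so $F:=\{\tau_A=N\}$ has positive measure. Visits to $F$ are more than $N$ steps apart. Thus, along an orbit, $\tau_F$ counts down to $0$ and then jumps to a value at least $N$. It follows that visits to $G_k:=\{\tau_F\in\{N,2N,\dots\}\}$ are at least $N$ steps apart, and that any $2N$ consecutive times contain one. Put
\[
G^1_k:=G_k,\qquad G^2_k:=T^{-N_k/2}G_k,\qquad E^i_k:=E^i_{k-1}\cap\{\tau_{G^i_k}<3N_{k-1}\}.
\]
Among $3N_k$ consecutive times, the last $2N_k$ contain a visit to $G^i_k$. By induction, the $3N_{k-1}$ times ending with this visit contain a visit to $E^i_{k-1}$, which is then a visit to $E^i_k$. This proves a). Visits to $G^1_k$ and to $G^2_k$ are at least $N_k/2=4N_{k-1}$ steps apart, which gives b). Finally, let $\rho:=\tau_{G_1}$. Up to null sets, $E^1_1=\{\rho\le2\}$ and $E^2_1=\{4\le\rho\le6\}$, and $\rho$ takes each of the values $0,\dots,7$ with positive probability. Take $H:=\{\rho\in\{3,7\}\}$, and let $e=1$ exactly where $\rho\ge4$.
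\end{proof}

\section{Consistency of the Ergodic Exchange Method}\label{main}

Let $\lambda_n\ge0$ be nonincreasing with limit $0$, put $g_n:=g+\lambda_n\|\cdot\|^2$, and let $\prec_n$ be the order $\prec$ formed with $g_n$ in place of $g$. Given $\xi$ and a finite set $J\subseteq\mathbb N$, let
\[
F(J):=C\cap\bigcap_{k\in J}M(T^k\xi),\qquad \sol_n(J):=\text{the $\prec_n$-least point of }F(J).
\]
A \emph{run} of the method is a sequence $(x_n,J_n)$ with $J_0=\emptyset$ and
\begin{equation}\label{run}\tag{$\mathcal X_n(\xi)$}
x_n=\sol_n(J_{n-1}\cup\{n\}),\qquad J_n\subseteq J_{n-1}\cup\{n\}\text{ inclusion-minimal with }\sol_n(J_n)=x_n,
\end{equation}
where we require $n\notin J_n$ if $\sol_n(J_{n-1})=x_n$. Step $n$ is an \emph{exchange} if $n\in J_n$. When $\lambda_n\equiv0$, put $x_0:=\sol_1(\emptyset)$. Then an exchange occurs exactly when $x_{n-1}\notin M(T^n\xi)$, in which case $x_{n-1}\prec x_n$; at the other steps nothing changes. The set $J_n$ need not be unique, and our results hold for all choices.

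For a convex problem $|J_n|\le d$, by the usual argument (cf.\ \cite{CC}). Indeed, $Q=\{x\in C:x\prec_nx_n\}$ is convex and misses $F(J_n)\ne\emptyset$. By Helly's theorem, $Q$ misses $F(J)$ for some $J\subseteq J_n$ with $|J|\le d$, and $J=J_n$ by minimality.

\subsection{Tame Problems}

\begin{theorem}\label{tame}
Let \eqref{R} be tame and let $\lambda_n\equiv0$. For almost every $\xi$, every run with $\sup_n|J_n|<\infty$ has the following properties:
\begin{enumerate}
\item the first $n$ steps contain $o(n)$ exchanges;
\item $g(x_n)\nearrow v^*$;
\item $\displaystyle\frac1n\sum_{k=1}^n\dist(x_k,X^*)\to0$ and $\displaystyle\frac1n\sum_{k=1}^nV(x_k)\to0$.
\end{enumerate}
If \eqref{R} is also convex, this applies to every run, and $\dist\big(\frac1n\sum_{k\le n}x_k,X^*\big)\to0$.
\end{theorem}

\begin{proof}
Fix $m\ge1$. For $b=(z_1,\dots,z_m)\in(\R^q)^m$ let $\sigma(b)$ be the $\prec$-least point of $\bigcap_i\mathcal M_{z_i}$, whenever this set is nonempty. The map $\sigma$ is definable. A \emph{chain over $\xi$} is a sequence $b_0,\dots,b_n$ in the domain of $\sigma$ such that, for each $k$, either $b_k=b_{k-1}$, or
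\[
\sigma(b_{k-1})\prec\sigma(b_k)\quad\text{and every entry that changes at step $k$ becomes }Z(T^k\xi).
\]
The initial tuple $b_0$ is arbitrary. For $0\le r\le m$, let $L_r(\xi,n)$ be the largest number of steps with $b_k\ne b_{k-1}$ in a chain in which at most $r$ of the $m$ positions ever change. This is a definable function of $Z(T\xi),\dots,Z(T^n\xi)$, so it is measurable.

A run with $|J_k|\le m$ for all $k$ gives a chain as follows. Up to and including its first exchange, fill all positions with the scenario that enters at that exchange. At a later exchange $k$, keep one position for each index in $J_k\setminus\{k\}$, and write $Z(T^k\xi)$ in all the others. Then $\sigma(b_k)=x_k$ from the first exchange on. So the first $n$ steps contain at most $L_m(\xi,n)+1$ exchanges.

We prove by induction on $r$ that $L_r(\xi,n)/n\to0$ almost surely. Clearly $L_0=0$. Let $r\ge1$ and fix $N\in\mathbb N$. Consider a chain whose set $S$ of changing positions satisfies $1\le|S|\le r$, and let $\theta$ denote its constant entries. Divide the steps into blocks $\{jN+1,\dots,jN+N\}$ and a remainder of fewer than $N$ steps.

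If some position of $S$ does not change during block $j$, that block contains at most $L_{r-1}(T^{jN}\xi,N)$ changes. Otherwise we call the block \emph{renewing}. At the end of a renewing block the tuple has the form
\[
\big(\theta,Y_{S,\pi}(T^{jN}\xi)\big),\qquad\text{where }Y_{S,\pi}:=(Z\circ T^{\pi_i})_{i\in S}\text{ and }\pi\in\{1,\dots,N\}^S.
\]
The values of $\sigma$ at the ends of the renewing blocks are strictly increasing. Hence at most $I_{S,\pi}(\xi,n)$ renewing blocks have a given $\pi$, where $I_{S,\pi}$ is the quantity of Lemma \ref{LIS} for $Y_{S,\pi}$. We conclude that, for every $\xi$,
\begin{equation}\label{blocks}
L_r(\xi,n)\le\sum_{0\le j<\lfloor n/N\rfloor}L_{r-1}(T^{jN}\xi,N)+N\sum_{S,\pi}I_{S,\pi}(\xi,n)+N.
\end{equation}
The second sum has fewer than $(N+1)^m$ terms, and each is almost surely $o(n)$. To the first sum we apply Birkhoff's theorem for $T^N$. This map need not be ergodic, but the limit of the averages has expectation $\EE L_{r-1}(\cdot,N)$. Therefore
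\[
\EE\limsup_{n\to\infty}\frac{L_r(\cdot,n)}n\le\frac{\EE L_{r-1}(\cdot,N)}N.
\]
The right side tends to $0$ as $N\to\infty$, by the induction hypothesis and bounded convergence. This completes the induction and, as $m$ was arbitrary, proves a).

By a), the arithmetic means of $\|x_{k+1}-x_k\|$ tend to $0$. Moreover $g(x_k)$ is nondecreasing and at most $v^*$. Lemma \ref{slow} with $p_k=1$ gives the first half of c). In particular, a subsequence of $(x_k)$ approaches $X^*$, which proves b).

For the second half of c), fix $\varepsilon>0$ and apply Lemma \ref{brackets} to the law $\mu$ of $Z$ and the sets $\{z:x\in\mathcal M_z\}$, $x\in C$. Let $B_N$ be the event that $Z(T\xi),\dots,Z(T^N\xi)$ all lie in one set $U\in\mathcal U$ with $\mu(U)\le1-\varepsilon$. By ergodicity $\PP(B_N)\to0$. If $V(x_k)\ge2\varepsilon$ and none of the steps $k+1,\dots,k+N$ is an exchange, then $T^k\xi\in B_N$. By a) and Birkhoff's theorem, the set $\{k:V(x_k)\ge2\varepsilon\}$ has upper density at most $\PP(B_N)$ for every $N$. So it has density zero, and c) follows.

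In the convex case $|J_n|\le d$ and $\dist(\cdot,X^*)$ is convex, which gives the last assertion.
\end{proof}

\begin{remark}
Convexity enters a)--c) only through the bound on $|J_n|$. If $j$ of the $d$ variables of a convex problem are required to be integers, the mixed-integer Helly theorem \cite{AW} gives $|J_n|<(d-j+1)2^j$. So a)--c) hold for every run of a tame problem of this nonconvex type.
\end{remark}

\subsection{General Convex Problems}

The positive half of the next theorem adapts the classical strong convexity argument (cf.\ \cite{Topkis}). The main point is the converse.

\begin{theorem}\label{threshold}
\leavevmode
\begin{enumerate}
\item Let $\sum\lambda_n=\infty$ and let \eqref{R} be convex. For almost every $\xi$ and every run, $g(x_n)\to v^*$ and the $\lambda$-means of $\dist(x_n,X^*)$ tend to $0$.
\item Let $\sum\lambda_n<\infty$, for instance $\lambda_n\equiv0$, and let $\PP$ be nonatomic. There is a feasible convex problem with a linear objective, in a dimension independent of $T$ and $(\lambda_n)$, with the following property. For almost every $\xi$ and every run, each sub-problem \eqref{exch} has a unique minimizer, each step is an exchange, and
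\[
g(x_n)\le v^*-\tfrac12,\qquad\dist(x_n,M_{as})\ge\tfrac12\qquad\text{for all }n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of a)]
Let $D:=\max_C\|x\|$ and $v_n:=g_n(x_n)-\lambda_nD^2$. Since $X^*\subseteq F(J_n)$, we have $v_n\le v^*$. The point $x_n$ minimizes $g_n$ on the convex set $F(J_n)$, which contains $x_{n+1}$. Hence $g_n(x_{n+1})\ge g_n(x_n)+\lambda_n\|x_{n+1}-x_n\|^2$. As $g_{n+1}\ge g_n-(\lambda_n-\lambda_{n+1})D^2$ on $C$, we get
\[
v_{n+1}\ge v_n+\lambda_n\|x_{n+1}-x_n\|^2.
\]
So $g(x_n)$ has a limit, which is at most $v^*$, and $\sum\lambda_n\|x_{n+1}-x_n\|^2<\infty$. By the Cauchy--Schwarz inequality, the $\lambda$-means of $\|x_{n+1}-x_n\|$ tend to $0$. Lemma \ref{slow} gives the assertion on distances. In particular, the limit of $g(x_n)$ is $v^*$.
\end{proof}

In the example for b), the constraints $w\ge1-u$ and $w\ge1+u$ force $v^*\ge1$, but they are never in memory together. Each is made redundant at the next step by a nearly horizontal constraint, whose height increases slowly along the orbit. A stationary height cannot increase forever, so we use infinitely many heights, one for each time scale. Two groups of auxiliary variables, which we call \emph{registers}, record the rarest sets $E^1_k$ and $E^2_k$ visited so far and select the scale. Having two of them ensures that a fine scale is selected only when $\lambda_n$ is already small.

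\begin{proof}[Proof of b)]
\emph{Step 1: the registers.} By Assouad's theorem \cite{Assouad}, the interval $[0,1]$ with the metric $|t-s|^{1/2}$ has a bi-Lipschitz embedding in a Euclidean space. Lifting the image to a large sphere and dilating, we get a curve $\gamma:[0,1]\to\R^{d_0}$ of constant norm and a constant $\Lambda\ge1$ such that the affine functions $\Delta_t(z):=\langle\gamma(t),\gamma(t)-z\rangle$ satisfy
\begin{equation}\label{snow}
|t-s|\le\Delta_t(\gamma(s))=\tfrac12\|\gamma(t)-\gamma(s)\|^2\le\Lambda|t-s|.
\end{equation}
The compact convex sets $\Gamma_t:=\conv\{(s,\gamma(s)):t\le s\le1\}$ decrease with $t$. By \eqref{snow},
\begin{equation}\label{pin}
0\le\Delta_t(z)\le\Lambda(h-t)\qquad\text{for }(h,z)\in\Gamma_t,
\end{equation}
and $(t,\gamma(t))$ is the only point of $\Gamma_t$ with $h=t$.

\emph{Step 2: the problem.} Take the objects of Lemma \ref{markers}. We work on the forward invariant set of full measure where its conclusions hold, and put $M(\xi)=C$ elsewhere. With $N_{-1}:=1$ and a parameter $\eta>0$, define for $\nu\ge0$
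\[
\beta_\nu:=5\lambda_{N_{\nu-1}}+\eta16^{-\nu},\qquad\delta_\nu:=16\beta_\nu N_{\nu+1},\qquad t_0:=0,\qquad t_{\nu+1}:=t_\nu+\delta_\nu+\delta_{\nu+1}.
\]
By Cauchy condensation, $t_\infty:=\lim t_\nu$ is at most an absolute constant times $\eta+\sum\lambda_n$. Multiplying $g$ and all $\lambda_n$ by a common factor greater than $1$ does not change the runs and only enlarges the gap $v^*-g(x_n)$. So it suffices to treat the case where $\sum\lambda_n$ is small, and we may assume
\[
\lambda_1\le\tfrac12,\qquad t_\infty\le1/(20\Lambda).
\]

Let $\mathcal K$ be the set of pairs $k=(k_1,k_2)$ in $\{0,1,\dots,\infty\}^2$ other than $(\infty,\infty)$. For $k\in\mathcal K$, let $\nu=\min\{k_1,k_2\}$ and let $\iota$ be the least index with $k_\iota=\nu$. For $|u|\le2$ put
\[
\psi_k(\xi,u):=\beta_\nu\Big[5\big(3N_{\nu+1}-\tau_{E^\iota_{\nu+1}}(\xi)\big)+2-e(\xi)u\Big].
\]
Lemma \ref{markers}~a) gives $5\beta_\nu\le\psi_k\le\delta_\nu\le t_\infty$. We claim that
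\begin{equation}\label{lip}
|\psi_k-\psi_{k'}|\le|t_{k_1}-t_{k'_1}|+|t_{k_2}-t_{k'_2}|\qquad(k,k'\in\mathcal K).
\end{equation}
The left side is at most $\max\{\delta_\nu,\delta_{\nu'}\}$, and it vanishes if $(\nu,\iota)=(\nu',\iota')$. If $\nu<\nu'$, then $t_{k'_\iota}-t_{k_\iota}\ge t_{\nu'}-t_\nu\ge\delta_\nu+\delta_{\nu'}$. If $\nu=\nu'$, $\iota=1$ and $\iota'=2$, then $k'_1>k_1=\nu$, so $t_{k'_1}-t_{k_1}\ge\delta_\nu$. The remaining cases are symmetric.

The variable is $x=(h_1,z_1,h_2,z_2,u,w)$, and
\[
C:=\Gamma_0\times\Gamma_0\times[-2,2]\times[0,3],\qquad g(x):=4\Lambda(h_1+h_2)+w.
\]
The \emph{levels} of a scenario are $\ell_i(\xi):=\sup\{j:\xi\in E^i_j\}$. Let $M(\xi)$ consist of the points $x\in C$ such that
\begin{align}
&(h_i,z_i)\in\Gamma_{t_{\ell_i(\xi)}}&&\text{for }i=1,2,\label{c1}\\
&w\ge\psi_k(\xi,u)-\Delta_{t_{k_1}}(z_1)-\Delta_{t_{k_2}}(z_2)&&\text{for all }k\in\mathcal K,\label{c2}\\
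&w\ge1-e(\xi)u&&\text{if }\xi\in H.\label{c3}
\end{align}
The values of $M$ are closed and convex. It is measurable, being a countable intersection of measurable closed-valued maps. The point $(1,\gamma(1),1,\gamma(1),0,1)$ lies in every $M(\xi)$. Since both signs occur in \eqref{c3} with positive probability, $w\ge1$ on $M_{as}$, and $v^*\ge1$.

For $k\in\mathcal K$ write $[k,u,w]:=(t_{k_1},\gamma(t_{k_1}),t_{k_2},\gamma(t_{k_2}),u,w)$. At such a point, \eqref{c1} says that $k_i\ge\ell_i(\xi)$ for $i=1,2$. By \eqref{snow} and \eqref{lip}, the whole family \eqref{c2} reduces there to the single inequality $w\ge\psi_k(\xi,u)$.

\emph{Step 3: the candidate solution.} Fix $\xi$ and $n$, and put
\[
k_i:=\max_{1\le j\le n}\ell_i(T^j\xi),\qquad e_n:=e(T^n\xi).
\]
By Lemma \ref{markers}~b), $k\in\mathcal K$ and $n\ge N_{\nu-1}$. Hence $\beta_\nu>4\lambda_n$. Define
\[
w_n:=\psi_k(T^n\xi,2e_n),\qquad y_n:=[k,2e_n,w_n].
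\]
None of the points $T\xi,\dots,T^n\xi$ lies in $E^\iota_{\nu+1}$, so the hitting time of this set decreases by one from each of them to the next. Consequently,
\begin{equation}\label{clock}
\psi_k(T^j\xi,2e_n)\le w_n-5\beta_\nu+4\beta_\nu=w_n-\beta_\nu\qquad(1\le j<n).
\end{equation}
Call a set $J\subseteq\{1,\dots,n\}$ \emph{compatible} if $e(T^j\xi)=e_n$ for every $j\in J$ with $T^j\xi\in H$. At $u=2e_n$, the constraints \eqref{c3} of a compatible set read $w\ge-1$, so $y_n\in F(J)$ by \eqref{clock}. Call $J$ \emph{complete} if it contains $n$ and, for each $i$ with $k_i\ge1$, an index $j$ with $\ell_i(T^j\xi)=k_i$. We prove the following.

\smallskip\noindent
\emph{Claim. Let $J$ be compatible. If $J$ is complete, then $y_n$ is the unique minimizer of $g_n$ on $F(J)$. Otherwise $y_n$ is not a minimizer.}
\smallskip

Let $J$ be complete and $x\in F(J)$. Then $(h_i,z_i)\in\Gamma_{t_{k_i}}$ for both $i$. Put
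\[
a:=(h_1-t_{k_1})+(h_2-t_{k_2})\ge0,\qquad a':=2-e_nu\ge0.
\]
Constraint \eqref{c2} for $T^n\xi$, together with \eqref{pin}, gives $w-w_n\ge\beta_\nu a'-\Lambda a$. Since $2\lambda_n\le1$ and $0\le w_n\le1$, the gradient inequality at $y_n$ yields
\begin{align*}
g_n(x)-g_n(y_n)&\ge4\Lambda a-2\lambda_n\sum_i\Delta_{t_{k_i}}(z_i)-4\lambda_na'+(1+2\lambda_nw_n)(w-w_n)\\
&\ge\Lambda a+(\beta_\nu-4\lambda_n)a'.
\end{align*}
So $g_n(x)\le g_n(y_n)$ forces $a=a'=0$. Then $x=[k,2e_n,w]$ with $w\ge w_n$, and hence $x=y_n$.

Now let $J$ be incomplete. If $n\notin J$, then by \eqref{clock} the point $[k,2e_n,w_n-\beta_\nu]$ lies in $F(J)$, and it is better than $y_n$. Otherwise there is an $i$ for which $k'_i:=\max_{j\in J}\ell_i(T^j\xi)<k_i$. Let $k'$ agree with $k$ in the other coordinate, and put $s:=t_{k_i}-t_{k'_i}\in(0,1]$. By \eqref{lip}, the point $y':=[k',2e_n,w_n+s]$ lies in $F(J)$. As $\|\gamma\|$ is constant,
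\[
g_n(y')-g_n(y_n)\le-4\Lambda s+s+\lambda_n(2w_ns+s^2)<0.
\]
This proves the claim.

\emph{Step 4: the run.} We show by induction that $J_{n-1}\cup\{n\}$ is compatible and complete at time $n$. This is clear for $n=1$. Suppose it holds for $n$. By the claim, $x_n=y_n$ is the unique minimizer, and $J_n$ is a minimal complete set. Thus $n\in J_n$, and every other $j\in J_n$ has a positive level, so that $T^j\xi\notin H$ by Lemma \ref{markers}~c). If $T^n\xi\in H$, then $e_{n+1}=e_n$ by the same lemma. Hence $J_n\cup\{n+1\}$ is compatible at time $n+1$. It is also complete, since each running maximum of the levels is either unchanged or attained at $n+1$.

So $x_n=y_n$ for all $n$, and every step is an exchange. Finally, $w_n\le t_\infty<\frac12$ and $g(y_n)\le9\Lambda t_\infty<\frac12$, whereas $w\ge1$ on $M_{as}$ and $v^*\ge1$.
\end{proof}

\section{Applications}\label{appl}

\subsection{The Scenario Approach with Dependent Samples}

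As in \cite{PA}, the shift turns a statement about orbits into one about samples. Independence plays no role.

\begin{corollary}
Let $\xi_0,\xi_1,\dots$ be a stationary ergodic sequence with marginal law $\PP$, and run the method with $M(\xi_n)$ in place of $M(T^n\xi)$. Then Theorems \ref{tame} and \ref{threshold}~a) remain valid.
\end{corollary}

\begin{proof}
Apply these theorems to the shift on the completed path space and the multifunction $(\xi_j)_{j\ge0}\mapsto M(\xi_0)$. This leaves $V$ unchanged and preserves convexity and tameness.
\end{proof}

\begin{remark}
Theorem \ref{threshold}~b) also applies to Bernoulli shifts, but its constraints then depend on the whole path. It is not a counterexample for independent constraints.
\end{remark}

\subsection{Infinite Programming Problems}

Suppose that $\Xi$ is a topological space, that its nonempty open sets are measurable with positive measure, and that $M$ is outer semicontinuous. Then $M_{as}=\bigcap_{s\in\Xi}M(s)$ \cite[Section 4.2]{PA}. Our results therefore apply to the semi-infinite program with constraints $x\in M(s)$ for all $s$.

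For circle rotations the exceptional null set can be removed and a rate can be given. Recall that $\alpha$ is \emph{badly approximable} if $\inf_{k\ge1}k\dist(k\alpha,\mathbb Z)>0$. Quadratic irrationals, such as the value $\sqrt7$ used in \cite{PA}, have this property. It is a standard consequence that all gaps between $N$ consecutive points of an orbit lie between two positive constant multiples of $1/N$.

\begin{corollary}\label{rotation}
Let $\Xi=[0,1)$ and $Tt=t+\alpha\bmod1$ with $\alpha$ badly approximable. Let \eqref{R} be convex and tame with $Z$ definable, assume $\bigcap_tM(t)\neq\emptyset$, and let $\lambda_n\equiv0$. Put $c:=(2d+4)^{-d}$. There is $K$ such that, for \emph{every} starting point, every run and every $n$,
\begin{enumerate}
\item the first $n$ steps contain at most $Kn^{1-c}$ exchanges;
\item some $x_k$ with $k\le n$ lies in $M(t)$ for all $t$ in a $Kn^{-c}$-dense subset of $[0,1]$.
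\end{enumerate}
\end{corollary}

\begin{proof}
We use the proof of Theorem \ref{tame} with $m=d$; the constant $K$ may change from line to line. Treating the numbers $\pi_i\alpha\bmod1$ as parameters, we see that for each $S$ the sets
\[
\{t\in[0,1):a\preceq\sigma(\theta,Y_{S,\pi}(t))\preceq b\}
\]
belong to one definable family, independent of $N$ and $\pi$. So they have boundedly many components. Such a set, of measure $\ell$, contains at most $K(\ell n'+1)$ among $n'$ consecutive points of an orbit. Repeating the proof of Lemma \ref{LIS} with $\lceil\sqrt n\,\rceil$ intervals, we get $I_{S,\pi}(t,n)\le K\sqrt n$ for all $t,S,\pi$.

Put $c_r:=(2d+4)^{-r}$ and assume that $L_{r-1}(t,n)\le Kn^{1-c_{r-1}}$ for all $t$ and $n$, which is true for $r=1$. Then \eqref{blocks} gives
\[
L_r(t,n)\le KnN^{-c_{r-1}}+KN^{d+1}\sqrt n.
\]
The choice $N=\lceil n^{1/(2d+4)}\rceil$ yields $L_r(t,n)\le Kn^{1-c_r}$, and a) follows by induction. By a), the sequence $x_1,\dots,x_n$ is constant on some stretch of at least $n^c/K$ steps. Since $x_k\in M(T^kt)$, the bound on the gaps gives b).
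\end{proof}

\section{Examples}\label{examples}

\subsection{Best Approximation without the Haar Condition}

Let $f,e_0,\dots,e_q$ be arbitrary bounded measurable functions on $\Xi$, which may be a multivariate domain. As in \cite[Section 5.1]{PA}, best approximation in $L^\infty(\PP)$ is the problem
\[
\min w\quad\text{s.t. }\Big|f(\xi)-\sum_{j=0}^qa_je_j(\xi)\Big|\le w\quad\PP\text{-a.s.}
\]
Let $C$ be a box containing an optimal pair $(a,w)$. The problem is convex and tame, with $Z=(f,e_0,\dots,e_q)$. For $\lambda_n\equiv0$ our method is a one-point Remez-type exchange on at most $q+2$ reference points, in which the candidate for entry is simply the next point of the orbit.

By Theorem \ref{tame}, almost surely the errors $w_n$ on the reference points increase to the optimal error, and the averaged coefficients approach the set of best approximations. This needs neither the Haar condition nor continuity. If $\Xi=[0,1)$, the functions are definable and Lipschitz, and $T$ is a badly approximable rotation, then Corollary \ref{rotation}~b) provides an iterate $x_k$, $k\le n$, with uniform error at most $w_k+Kn^{-c}$. Hence $0\le v^*-w_n\le Kn^{-c}$ for every starting point.

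\subsection{An Equidistributed Sequence along Which the Method Fails}

Let $\Xi=\{(a,b):|a|\le1,\ -1\le b\le|a|\}$ carry the uniform distribution, and consider
\[
\min w\quad\text{s.t. }w\ge b+au\text{ for all }(a,b)\in\Xi,\qquad(u,w)\in[-2,2]\times[-3,3].
\]
The constraints amount to $w\ge1+|u|$, so $v^*=1$. Let $\lambda_n\equiv0$.

Take an equidistributed sequence in $\Xi$ with $a\ne0$ throughout. Cut it into blocks of lengths $1,2,3,\dots$, and reorder each block into a group with $a>0$ followed by a group with $a<0$; either group may be empty. After the $j$th group, whose sign we call $s$, insert the scenario $(s\varepsilon_j,-3\varepsilon_j)$. Here $\varepsilon_0=1$, and $\varepsilon_j>0$ is chosen so that $5\varepsilon_j$ is smaller than $\varepsilon_{j-1}$ and than every $|a|$ in the group. The first $n$ terms of the new sequence differ from those of the old one, as a multiset, in $O(\sqrt n)$ elements. So the new sequence is equidistributed.

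On its own, the $j$th inserted constraint has the unique solution $y_j=(-2s,-5\varepsilon_j)$. This point strictly satisfies the constraints of the $j$th group, because $b-2|a|\le-|a|$. It also strictly satisfies the previous inserted constraint, whose right side is at most $-\varepsilon_{j-1}$. By induction, after the $j$th insertion the iterate is $y_j$ and the inserted constraint is the only one retained. Since the values are nondecreasing, $g(x_n)<0$ for all $n$.

In contrast, the values of \eqref{full} tend to $1$ along this sequence, because it is dense. By Theorem \ref{tame}, so do the values of the exchange method along almost every orbit of every ergodic transformation of $\Xi$.

\section{Conclusion and Perspectives}

For tame convex problems, the ergodic approach needs to remember only $d$ constraints, whatever the transformation. For arbitrary convex problems on a nonatomic space, the same holds precisely under a non-summable regularization, and this threshold does not depend on the transformation either.

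Several questions remain. We have proved convergence of the values and convergence in the mean of the iterates, but not convergence of the whole sequence $(x_n)$ to $X^*$. We have not determined the least dimension in which Theorem \ref{threshold}~b) holds, and we have made no attempt to optimize the exponent in Corollary \ref{rotation}. Finally, for nonconvex tame problems the minimal retained sets may be unbounded in size, and we do not know whether such runs are consistent.

\end{document}
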